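# Greedy Refinement under Brownian Noise Samples the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous diffusion language models often reason best when they repeatedly select the most likely token at every position and re-noise it from scratch. This rule, q-argmax, discards the predicted probabilities and is usually regarded as mode seeking. We prove that under Brownian noise it is a sampler. For the spherical heat kernel and any data distribution of full support, its stationary law converges to the data distribution as the noise vanishes. For weakly dependent data with bounded log-odds and one-hot Gaussian noise, $N$ network calls give per-token error $O(1/\log N)$, uniformly in sequence length, vocabulary size and token temperature $T\in[0,1]$. We determine the order of the stationary bias and locate a transition to mode seeking at the token recovery threshold. Calibration is unnecessary, since any decoder with asymptotically optimal top-1 accuracy generates the data. Among subordinated Brownian motions on spheres in dimension at least four, Brownian motion itself is the only one that makes q-argmax a sampler. The property can also fail when the sampler retains its state or the data obey hard constraints.

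## 1 Introduction

A diffusion language model is trained to predict clean tokens from noisy ones. Its sampling guarantees rely on the predicted probabilities, which are either sampled from or averaged into a score. In practice they are often replaced by their mode. Miele and Bogunovic (2026) corrupt token embeddings with spherical Brownian motion, whose kernel they call *Heat*. Their strongest reasoning results come from *q-argmax*, which takes the posterior mode at each position and corrupts it afresh.

Their experiments leave open what this procedure generates. On GSM8K, the advantage of argmax over token sampling falls from 11.4 points at 16 calls to 4.7 at 256 and 1.3 at 1,024. Yet pure q-argmax collapses on open-ended text. It is also sensitive to the shape of the kernel and to state memory.

We show that **q-argmax samples from the data distribution** once the noise is low enough and the run is long enough. At low noise, a token changes only when its embedding crosses a decision boundary, and a Brownian perturbation that crosses the boundary stops just beyond it. There the two tokens have comparable posterior probability, and the probability flows in the two directions nearly cancel. The positions of the boundaries thus encode the probabilities that argmax appears to discard.

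**Results.** Let $V$ be the vocabulary size and $p$ the error rate of nearest-codeword decoding. In the high-dimensional limit of Heat, the bias due to greedy selection has order
$$\delta(p)=\frac1{\sqrt{\log(1/p)\,\log(V/p)}}.$$
We prove this for dependent sequences of any length, with all positions updated in parallel and with an imperfect network. A matching lower bound holds for the stationary law.

**Contributions.** **(1)** We derive an exact **reflection identity** for token selection and use it to give, to our knowledge, the first convergence theorem for greedy refinement (Section 3). **(2)** We show that **top-1 accuracy suffices** for generation, and that the noise label controls a sequence-level temperature (Section 3.3). **(3)** We show why low noise, the Brownian kernel, forgetting and full support are each needed. This includes a **characterization of Heat** among subordinated Brownian motions (Section 4).

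## 2 Background

**Notation.** The data distribution $\pi$ lives on $[V]^L$, with $V\ge2$. We write $x^\ell$ for token $\ell$ and $x^{-\ell}$ for the other tokens. The distance $\bar d(\mu,\nu)$ is the smallest expected fraction of differing positions over couplings of $\mu$ and $\nu$. Total variation is at most $L\bar d$. For a vector $h$, let $\operatorname{osc}h=\max h-\min h$. The standard Gaussian tail is $\bar\Phi$.

### 2.1 Categorical refinement

A refinement step from $x$ corrupts each token independently to obtain $Z=(Z^1,\dots,Z^L)$. It then selects each new token independently, with probabilities proportional to $q^\ell(v\mid Z)^{1/T}$. Here $q^\ell$ is the posterior of token $\ell$ under $\pi$. The case $T=0$ is q-argmax.

We write $X_0,X_1,\dots,X_N$ for the successive sequences. The law of $X_0$ is arbitrary, so our bounds apply to the final stretch of any schedule.

### 2.2 Heat and its Gaussian limit

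The heat kernel $K^H_r(\cdot\mid e)$ is the law of Brownian motion on $\mathbb S^{d-1}$, started at a codeword $e$ and run until its mean cosine with $e$ is $\exp(-r)$. For orthonormal codewords and $r=\log(\sqrt d/a)$, it converges as $d\to\infty$ to the *Gaussian channel with signal $a$*,
$$Z=ae_v+G,\qquad G\sim\mathcal N(0,I_V).$$
Lemma 2 makes this precise. The same channel is used by one-hot Gaussian language models. Its nearest-codeword error rate is
$$p(a)=\Pr\big(\max_{v\ge2}G_v>a+G_1\big).$$

### 2.3 Data distributions

Let $h_\ell(x)=(\log\pi(v\mid x^{-\ell}))_{v\in[V]}$. The error of a law $\nu$ in these conditionals is
$$\mathcal D(\nu)=\frac1L\sum_\ell\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid x^{-\ell})\,\|\,\pi(\cdot\mid x^{-\ell})\big).$$
We use three standard conditions on a full-support $\pi$.

- **(A1) Bounded log-odds.** $\operatorname{osc}h_\ell(x)\le H$ for all $\ell,x$.
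- **(A2) Bounded influence.** $\|h_\ell(x)-h_\ell(y)\|_\infty\le\sum_{j\ne\ell}A_{\ell j}\mathbf 1\{x^j\ne y^j\}$, where $\sum_\ell A_{\ell j}\le J$ for all $j$.
- **(A3) Approximate tensorization.** $\mathrm{KL}(\nu\|\pi)\le\kappa L\,\mathcal D(\nu)$ for all $\nu$.

None of the constants needs to be small. Every full-support $\pi$ satisfies the conditions with some finite constants. Weakly interacting pairwise models with bounded fields satisfy them uniformly in $L$ and $V$ (Caputo, Menz and Tetali, 2015).

## 3 Greedy refinement is a sampler

### 3.1 A reflection identity

Consider one position of the Gaussian channel with prior $\omega_v\propto e^{h_v}$. The posterior logits are $w=h+aZ$, and the selection probabilities are $\sigma(w)=\operatorname{softmax}(w/T)$. Let $\mathbb E_u$ denote expectation when the current token is $u$, and let $P_h(u,v)=\mathbb E_u\sigma_v(w)$.

**Proposition 1 (Reflection identity).** *For $u\ne v$, put $\Delta=h_v-h_u$ and $U=w_v-w_u$. For all $V,a,h,T$ and every measurable $\varphi\ge0$,*
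$$\omega_v\,\mathbb E_v\big[\sigma_u(w)\varphi(|U|)\big]=\omega_u\,\mathbb E_u\big[\sigma_v(w)\varphi(|U|)\,e^{-\Delta U/a^2}\big].\tag{1}$$

With $\varphi=1$, this is detailed balance up to the factor $e^{-\Delta U/a^2}$. The quantity $U$ is the margin by which the new token beats the old one. When a token changes, this margin is typically of order $a^2\delta(p)$, so the factor is close to one.

### 3.2 Convergence for dependent sequences

Suppose step $k$ uses signal $a_k$, and put $p_k=p(a_k)$. Each position is revised on the order of $M=\sum_{k\le N}p_k$ times.

We call a network *$\varepsilon$-accurate* if, at each step $k$, its selection can be coupled with the exact-posterior selection on the same input so that the expected fraction of differing positions is at most $\varepsilon p_k$. The expectation is over the sampler's own trajectory. For q-argmax, this condition involves only top-1 predictions.

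**Theorem 1 (Greedy refinement samples the data).** *Assume (A1) and (A2). Run refinement on the Gaussian channel with any $T\in[0,1]$, any initialization and an $\varepsilon$-accurate network. Suppose $p_k\le p\le\frac1{10}$ for all $k$, and $\varepsilon\le\frac1{10}$.*

*(a) If (A3) holds, then*
$$\bar d\big(\mathrm{Law}(X_N),\pi\big)\le C\Big(\delta(p)+(p+\varepsilon)^\gamma+e^{-\gamma M}\Big),\tag{2}$$
*where $C,\gamma>0$ depend only on $H,J,\kappa$.*

*(b) Without (A3), let $\lambda=\log(1/(p+\varepsilon))$ and suppose $M\ge\lambda^2$. Output $X_{k-1}$ with probability $p_k/M$. The output law is within $\bar d$-distance $C/\lambda$ of a law $\nu$ with $\mathcal D(\nu)\le C\log(2+\lambda)/\lambda$, where $C$ depends only on $H,J$.*

*Both statements also hold for Heat with orthonormal codewords and radii $r_k=\log(\sqrt d/a_k)$, for all $d\ge d_0(V,a_1,\dots,a_N)$.*

For the exact posterior and large $N$, take $p_k=(\log N)^2/N$. The error in (2) is then
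$$O\Big(\frac1{\sqrt{\log N\,\log(NV)}}+N^{-\gamma/2}\Big)=O\Big(\frac1{\log N}\Big).$$
The budget needed for a given accuracy therefore depends on neither $L$ nor $V$. Part (b) covers slowly mixing data. The chain may stay in one region, but its output is close to a law with nearly correct token conditionals.

### 3.3 Accuracy and temperature

**Corollary 1 (Top-1 accuracy suffices).** *Fix a full-support $\pi$. For each signal $a$, let $g_a$ be any map from noisy sequences to token sequences. Suppose its expected number of token errors on data from $\pi$ is $1+o(1)$ times the minimum possible, as $a\to\infty$. Alternate Gaussian corruption with $g_a$ for $N$ steps, where $Np(a)\to\infty$. From any initialization, the output law converges to $\pi$ in total variation.*

Masked diffusion has no such property. Products of Bernoulli$(0.6)$ and of Bernoulli$(0.9)$ tokens have the same optimal top-1 predictor at every masking level, so no use of that predictor can distinguish them.

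By Theorem 1, lowering the token temperature does not sharpen the limit. Mislabelling the noise level does.

**Corollary 2 (The noise label is a temperature).** *Fix $V$ and $\beta>0$, and let $\pi_\beta\propto\pi^\beta$. Suppose $\pi$ satisfies (A1)–(A2) and $\pi_\beta$ satisfies (A1)–(A3). Run q-argmax with Gaussian signal $a$, but evaluate the exact posterior for signal $a/\beta$. If $a\to\infty$ and $Np(a)\to\infty$, then $\bar d(\mathrm{Law}(X_N),\pi_\beta)\to0$, uniformly in $L$.*

Appendix B proves Theorem 1 and both corollaries. Appendix D proves Proposition 1.

> **Takeaway.** At low Brownian noise, the decision regions of the denoiser determine the distribution being sampled. Greedy selection adds only a vanishing bias.

## 4 Which parts of q-argmax make it a sampler?

We now vary the noise level, the kernel, the state memory and the support in turn. The posterior is exact throughout. Proofs are in Appendix C.

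### 4.1 Mode seeking begins at the recovery threshold

Take $L=1$ and $V$ even. Give half of the tokens weight $e^H$ and the others weight $1$, with $H>0$ fixed. Write the stationary odds of the heavy half under q-argmax as $e^{\beta_{\rm eff}H}$.

**Theorem 2 (Effective temperature).** *Consider the Gaussian channel.*

*(a) If $p=p(a)\le\frac1{10}$, then $c\,\delta(p)\le\beta_{\rm eff}-1\le C\,\delta(p)$, where $c,C>0$ depend only on $H$.*

*(b) If $a=\alpha\sqrt{2\log V}$ with $\alpha\in(0,\infty)\setminus\{1\}$ fixed, then $\beta_{\rm eff}\to\max\{1,1/\alpha\}$ as $V\to\infty$.*

Taking $L$ independent copies shows that the term $\delta(p)$ in (2) cannot be improved. Below the threshold $a=\sqrt{2\log V}$, q-argmax samples this prior at temperature $\alpha<1$. This is consistent with the hybrid text sampler of Miele and Bogunovic, which avoids collapse by using q-argmax only at lower noise.

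### 4.2 Jumps in the kernel prevent convergence

Fix the dimension $d$. Call a family of kernels $(K_r)$ *greedy-consistent* if the stationary law of q-argmax converges to $\pi$ as $r\to0$ for every $L$, every finite codebook of distinct non-antipodal points, and every full-support $\pi$. The vocabulary may be much larger than $d$.

**Theorem 3 (Characterization of Heat).** *Let $d\ge4$.*

*(a) Heat is greedy-consistent.*

*(b) Suppose that, for small $r$, the density $K_r(\cdot\mid e)$ is at least $cr$ everywhere, is at most $Cr$ at geodesic distance at least $1$ from $e$, and has mean cosine at least $1-Cr$. Then $(K_r)$ is not greedy-consistent.*

*(c) Let $K_r=\mathbb EK^H_{S_r}$ for a subordinator $S$ with $S_r>0$ almost surely. Then $(K_r)$ is greedy-consistent if and only if $S$ has no jumps, that is, $K_r$ is Heat up to time scaling.*

Part (b) covers the spherical Poisson kernel. It also covers the von Mises–Fisher (vMF) mixtures that Miele and Bogunovic found to change q-argmax accuracy.

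### 4.3 State memory preserves the greedy bias

The ancestral bridge draws the next noisy state conditionally on both the selected token and the current noisy state.

**Proposition 2.** *Take the Gaussian channel with $L=1$, $V=2$ and prior log-odds $\Delta>0$. Run the ancestral bridge with argmax tokens, starting from zero signal. Let the mesh tend to zero and then the final signal to infinity. The probability of the rarer token tends to $\frac12e^{-\Delta}$, which is less than its prior probability $1/(1+e^\Delta)$.*

### 4.4 Hard constraints can select an isolated solution

**Proposition 3.** *Let $\pi$ be any law whose support is $\{100000,\ 010000,\ 001000,\ 000111\}$. On the Gaussian channel, the stationary law of q-argmax converges to the point mass at $000111$ as $a\to\infty$.*

The isolated string wins however small its prior probability. Token-wise decisions can push the chain out of the support near the three clustered strings, and this makes their cluster easier to leave.

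> **Takeaway.** Greedy selection becomes sampling through the combination of low noise, a kernel without jumps, fresh re-noising and full support. Dropping any one of these can leave a bias that further steps do not remove.

## 5 Related Work

Miele and Bogunovic (2026) introduced q-argmax and separated memory from token selection experimentally. Related updates include clamping (Li et al., 2022), posterior refinement (Agarwal et al., 2026) and Tweedie reprojection (Drozdova, Nguyen and Fleuret, 2026).

Alternating corruption with exact posterior *sampling* preserves the data distribution (Bengio et al., 2013). The closest analysis of token refinement is by Zhou, Wu and Zanette (2026), who prove a KL recursion for remasking. Their error term is the divergence from the true posterior to the selection law, which is infinite for argmax whenever the posterior is not a point mass. Varma, Nagaraj and Shanmugam (2024) generate from classifiers but use their predicted probabilities. Che et al. (2026) show that commit rules in masked models amplify majority tokens. Perturb-and-MAP (Papandreou and Yuille, 2011) samples by a joint maximization under Gumbel perturbations, whereas q-argmax iterates token-wise decisions under its training noise.

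Several ingredients of our proofs are known. The binary tail estimate in Appendix C is of Bahadur–Rao (1960) type, and the resulting square-root rates are the locally balanced rates of Zanella (2020). Leave-one-out posteriors appear in Gourevitch et al. (2026). Theorem 1(b) follows the use of entropy dissipation without mixing in Balasubramanian et al. (2022) and Liu et al. (2024).

## 6 Conclusion

Three conclusions follow. (i) For full-support data and low Brownian noise, memoryless greedy refinement samples the data, and top-1 predictions are all it needs. (ii) Its sharpening decays logarithmically once the signal passes the recovery threshold, and can be restored in a controlled way through the noise label. (iii) Greedy inference distinguishes the Brownian kernel from kernels with jumps.

## A Limitations

The constants in Theorem 1 deteriorate rapidly with $H$, which is large for natural language. Its length-free guarantee is per token, and network error is measured on the sampler's own states. The transfer to Heat needs $V\le d$ and gives no explicit $d_0$. Theorem 3 allows general codebooks but gives no rate. We ran no experiments, and our comparisons with reported results are qualitative.

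## B Reduction to a nearly reversible jump process

The proof of Theorem 1 makes two comparisons: exact rule $\to$ local rule $\to$ jump process. We then bound the relative entropy of the jump process. Constants depend only on $H$ and $J$, and on $\kappa$ where (A3) is used.

We realize selection as $\arg\max(w+T\Gamma)$, where $\Gamma$ has independent standard Gumbel entries. The next two lemmas are proved in Appendix D.

**Lemma 1 (One-token estimates).** *Let $p=p(a)\le\frac1{10}$, $T\in[0,1]$, $u\ne v$, and $\operatorname{osc}h,\operatorname{osc}h'\le H$.*

1. *$cp/V\le P_h(u,v)\le Cp/V$, and $|P_h(u,v)-P_{h'}(u,v)|\le C(p/V)\|h-h'\|_\infty$.*
2. *$O_h(u,v):=\mathbb E_u[\sigma_v(w)(w_v-w_u)_+]\le Ca^2\delta(p)\,p/V$.*
3. *$|\omega_uP_h(u,v)-\omega_vP_h(v,u)|\le C\delta(p)\,p/V^2$.*
4. *Given token $u$ and $s\le4H+1$, the two largest entries of $w+T\Gamma$ are within $s$ with probability at most $Cps$.*

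**Lemma 2 (Heat logits).** *Fix $a$ and $V$, take orthonormal codewords, and let $r=\log(\sqrt d/a)$. If $Z\sim K_r^H(\cdot\mid e_u)$, then $(\log K^H_r(Z\mid e_v)+a^2/2)_v$ converges in law to $a(ae_u+G)$ as $d\to\infty$. Densities are relative to the uniform law.*

### B.1 Exact rule to local rule

From the current sequence $x$, the *local rule* selects $\arg\max(h_\ell(x)+aZ^\ell+T\Gamma^\ell)$ at position $\ell$, with $Z^\ell$ Gaussian. Its transition kernel is $\prod_\ell P_{h_\ell(x)}(x^\ell,\cdot)$.

**Lemma 3.** *From every $x$, the exact and local rules can be coupled to differ in at most $Cp(a)^2L$ positions on average. The exact rule may use the Gaussian channel, or Heat with $d\ge d_0(V,a)$.*

*Proof.* Write $p=p(a)$, and let $\Lambda^j$ be the log-likelihood vector at position $j$, up to an additive constant. For the Gaussian channel, $\Lambda^j=aZ^j$. For Heat and large $d$, Lemma 2 gives a coupling, independent across positions, in which $\|\Lambda^j-aZ^j\|_\infty\le p$ except with probability $p^2$.

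Let $Y$ follow the posterior given all observations except the one at $\ell$. By Bayes' rule,
$$q^\ell(v)\propto\tilde\omega_\ell(v)\,e^{\Lambda^\ell_v},\qquad\tilde\omega_\ell(v)=\mathbb E\,\pi(v\mid Y^{-\ell}).$$
Put $b_j=1-\operatorname{softmax}(\Lambda^j)_{x^j}$. Lemma 1(1) with $T=1$ and $h=0$ gives $\mathbb Eb_j\le Cp$. For $j\ne\ell$, conditioning on $Y^{-j}$ and using (A1) gives $\Pr(Y^j\ne x^j)\le e^Hb_j$. All conditional probabilities lie in $[e^{-H}/V,e^H/V]$, so (A2) yields
$$\eta_\ell:=\|\log\tilde\omega_\ell-h_\ell(x)\|_\infty\le\min\Big\{2H,\ C\sum_{j\ne\ell}A_{\ell j}b_j\Big\}.\tag{3}$$

Use the same Gumbel variables in both rules. Unless the coupling fails at $\ell$, they can differ there only if the top two local scores are within $2(\eta_\ell+p)$. Since $\eta_\ell$ is independent of $(Z^\ell,\Gamma^\ell)$, Lemma 1(4) bounds the probability of a difference by $Cp(\mathbb E\eta_\ell+p)$. Sum over $\ell$ and use $\sum_\ell A_{\ell j}\le J$. ∎

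### B.2 Local rule to jump process

Let $t_k=p_1+\dots+p_k$. Define a jump process on $[0,M]$ in which, during $[t_{k-1},t_k)$, position $\ell$ jumps to $v\ne x^\ell$ at rate
$$c_\ell(x,v)=P_{h_\ell(x)}(x^\ell,v)/p_k\in[c/V,C/V].$$
Here $P$ uses signal $a_k$. Let $\mathsf S_{s,t}$ be the transition kernel of this process. Let $\mu_t=\mathrm{Law}(X_k)$ for $t_k\le t<t_{k+1}$, and $\mu_M=\mathrm{Law}(X_N)$.

**Lemma 4.** *For $0\le s\le t\le M$ and any laws $\nu,\nu'$,*
$$\bar d(\nu\mathsf S_{s,t},\nu'\mathsf S_{s,t})\le e^{C(t-s)}\bar d(\nu,\nu'),\qquad\bar d(\mu_t,\mu_s\mathsf S_{s,t})\le C(p+\varepsilon)e^{C(t-s)}.$$

*Proof.* Couple two copies so that, at positions where they agree, they jump together as often as possible. By Lemma 1(1) and (A2), a new disagreement at $\ell$ arises at rate at most $C\sum_jA_{\ell j}\mathbf1\{x^j\ne y^j\}$. Summing over $\ell$ and applying Grönwall's inequality gives the first bound.

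Next consider step $k$, started at $x$. Define a frozen process in which each position independently jumps at most once, at the rates $c_\ell(x,\cdot)$. After time $p_k$, the law at each position is within $Cp_k^2$ in total variation of the law under the local rule.

Couple the frozen process with the true process $Y$ as above. A disagreement at $\ell$ arises at rate at most $C\sum_jA_{\ell j}\mathbf1\{Y^j\ne x^j\}$ before $Y^\ell$ first jumps, and at rate at most $C$ afterwards. Each position jumps during the step with probability at most $Cp_k$. The expected fraction of disagreements is therefore at most $Cp_k^2$.

With Lemma 3 and $\varepsilon$-accuracy, this gives
$$\bar d(\mu_{t_k},\mu_{t_{k-1}}\mathsf S_{t_{k-1},t_k})\le Cp_k(p+\varepsilon).$$
Telescope using the first bound. Rounding $s$ and $t$ to the grid costs at most $Cpe^{C(t-s)}$. ∎

### B.3 Entropy of the jump process

**Lemma 5.** *If $\nu_t=\nu\mathsf S_{s,t}$, then for almost every $t>s$,*
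$$\frac{d}{dt}\frac{\mathrm{KL}(\nu_t\|\pi)}L\le-c\,\mathcal D(\nu_t)+C\delta(p)^2.$$

*Proof.* Let $f=\nu_t/\pi$. Suppose $x,y$ differ only at $\ell$, with tokens $u,v$. Put $F_{xy}=\pi(x)c_\ell(x,v)$ and $\omega=\pi(\cdot\mid x^{-\ell})$. Summing over ordered pairs,
$$\frac d{dt}\mathrm{KL}(\nu_t\|\pi)=\sum_{x,y}F_{xy}f(x)\log\frac{f(y)}{f(x)}.$$
Write $F_{xy}=m+S+E$ and $F_{yx}=m+S-E$, where $m=\frac12\min\{F_{xy},F_{yx}\}$. Then $S\pm E\ge0$. By Lemma 1, both $m$ and $S$ are comparable to $\pi(x^{-\ell})\omega_u\omega_v$, and $|E|\le C\delta(p)S$.

The part $m$ contributes $-m(f(y)-f(x))\log(f(y)/f(x))$ for each unordered pair. The sum of these terms is at most $-c\sum_\ell\mathbb E_\pi\mathrm{Cov}_\omega(f,\log f)$. Jensen's inequality gives $\mathrm{Cov}_\omega(f,\log f)\ge\mathrm{Ent}_\omega f$, and $\sum_\ell\mathbb E_\pi\mathrm{Ent}_\omega f=L\mathcal D(\nu_t)$.

For the remainder, put $A=\sqrt{f(x)}$ and $B=\sqrt{f(y)}$, and use $\log z\le2(\sqrt z-1)$. The pair contributes at most
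$$-2S(A-B)^2+2E(B-A)(A+B)\le\frac{E^2(A+B)^2}{2S}\le C\delta(p)^2S\,(f(x)+f(y)).$$
Since $S\le C\min\{\pi(x),\pi(y)\}/V$, these terms sum to at most $C\delta(p)^2L$. ∎

An arbitrary initialization can have relative entropy of order $L\log V$. The next lemma removes this dependence on $V$.

**Lemma 6.** *Run the jump process for time $s$ from any law. The result is within $\bar d$-distance $e^{-cs}$ of a law $\nu$ with $\mathrm{KL}(\nu\|\pi)\le L(H+\log(1+Cs))$.*

*Proof.* Construct the process by thinning. Each position receives uniform token proposals at rate $C$ and accepts a proposal $v\neq x^\ell$ with probability $Vc_\ell(x,v)/C$. Give each position one extra uniform proposal, and write it at the end if that position never jumped. Let $\nu$ be the resulting law.

The modification affects each position with probability at most $e^{-cs}$. Every final token belongs to its position's list of proposals, and these lists are independent. Hence $\nu(y)\le((1+Cs)/V)^L$ for all $y$. The chain rule and (A1) give $\pi(y)\ge(e^{-H}/V)^L$. ∎

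### B.4 From the comparisons to convergence

*Proof of Theorem 1.* **(a)** We first recall that (A3) implies a transport inequality. If $F$ is $1$-Lipschitz for Hamming distance, the entropy form of Hoeffding's lemma at each position gives
$$\mathrm{Ent}_\pi e^{\theta F}\le\frac{\kappa L\theta^2}8\,\mathbb E_\pi e^{\theta F}.$$
Herbst's argument and Kantorovich duality (Boucheron, Lugosi and Massart, 2013, Chapters 6 and 8) then give
$$\bar d(\nu,\pi)\le\sqrt{\kappa\,\mathrm{KL}(\nu\|\pi)/(2L)}.\tag{4}$$

Let $\lambda=\min\{M,\log(1/(p+\varepsilon))\}$, $s=c_1\lambda$ and $t=c_2s$. Start the jump process from $\mu_{M-s-t}$. After time $s$, replace its law by the law $\nu$ of Lemma 6, and run for the remaining time $t$. By Lemma 5 and (A3), the final relative entropy is at most $CL((1+s)e^{-ct}+\delta(p)^2)$. Lemma 4 and (4) now give
$$\bar d(\mu_M,\pi)\le C(p+\varepsilon)e^{C(s+t)}+e^{Ct-cs}+C\sqrt{1+s}\,e^{-ct/2}+C\delta(p).$$
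Choose $c_2$ so that $Ct\le cs/2$. Then choose $c_1$ so that $s+t\le\lambda/2$ and $C(s+t)\le\lambda/2$. The first three terms are $O(e^{-\gamma\lambda})$, which proves (2).

**(b)** Use the same $s$ and $t$. Start the construction at a time $u_0$ uniform on $[0,M-s-t]$, and stop it at $u_0+s+u$, with $u$ uniform on $[0,t]$. Let $\bar\nu$ be the resulting mixture. Integrating Lemma 5 and using the convexity of $\mathcal D$ gives
$$\mathcal D(\bar\nu)\le C\,\frac{H+\log(1+Cs)}t+C\delta(p)^2\le\frac{C\log(2+\lambda)}\lambda.$$
By Lemmas 4 and 6, $\bar\nu$ is within $Ce^{-\gamma\lambda}$ of the mixture of the laws $\mu_{u_0+s+u}$. The time $u_0+s+u$ is within total variation $C(s+t)/M\le C/\lambda$ of a uniform time on $[0,M]$. A uniform time gives the stated output law. ∎

*Proof of Corollary 1.* Constants may now depend on $\pi$. Nearest-codeword decoding has error rate $p$, so the excess error of $g_a$ at each position satisfies
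$$\mathbb E\big[\max_vq^\ell(v)-q^\ell(g_a^\ell)\big]=o(p).$$
Fix $s\in(0,1]$. If $g_a^\ell$ is not the posterior mode, then either the top two posterior logits are within $s$, or the bracket is at least $(1-e^{-s})/V$. The first event has probability at most $Cp(s+p)$, by (3) and Lemma 1(4). The second has probability $o(p)$, by Markov's inequality.

Since $s$ is arbitrary, $g_a$ differs from q-argmax with probability $o(p)$ on data from $\pi$. Every law on $[V]^L$ has density at most $1/\min_x\pi(x)$ relative to $\pi$. Thus $g_a$ is $o(1)$-accurate, and Theorem 1(a) applies. ∎

*Proof of Corollary 2.* Repeat the proof of Lemma 3 with $\Lambda^j=aZ^j/\beta$. The selected token maximizes $\beta\log\tilde\omega_\ell+aZ^\ell$. The local rule for $\pi_\beta$ maximizes $\beta h_\ell(x)+aZ^\ell$. Bound (3) still holds, and $\mathbb Eb_j\to0$ as $a\to\infty$. By Lemma 1(4), the rules differ on an expected fraction $o(p)$ of positions, uniformly in $x$ and $L$. Lemma 3 for $\pi_\beta$ shows that the sampler is $o(1)$-accurate for $\pi_\beta$, and Theorem 1(a) applies. ∎

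## C Proofs for Section 4

### C.1 Effective temperature

*Proof of Theorem 2.* **(a)** Let $u$ be light and $v$ heavy. By symmetry, the stationary odds are $P_h(u,v)/P_h(v,u)$. Proposition 1 gives
$$\beta_{\rm eff}-1=-\frac1H\log\mathbb E_u\big[e^{-HU/a^2}\,\big|\,v\text{ wins}\big].$$
Jensen's inequality bounds this by $O_h(u,v)/(a^2P_h(u,v))\le C\delta(p)$.

For the lower bound, let $F(s)$ be the probability that a heavy token wins when $w_u$ is raised by $s$. Then $\Pr_u(U>s\mid v\text{ wins})=F(s)/F(0)$, and $F(0)\ge cp$. Put $\zeta=\bar\Phi^{-1}(p)$, so that $\sqrt{2\log(1/F(0))}\le C\zeta$. The shift inequality (9) below, applied in coordinate $u$, gives $F(a/\zeta)\ge cF(0)$. Since $U\ge0$ whenever $v$ wins, the conditional expectation is at most $1-c(1-e^{-H/(a\zeta)})$. Finally, $1/(a\zeta)\asymp\delta(p)$ by (8).

**(b)** Put $b=\sqrt{2\log V}$. If $\alpha>1$, then $p(a)\to0$ and (a) applies.

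Let $\alpha<1$. Let $M_1$ and $M_0$ be the largest noise coordinates in the heavy and light halves, excluding the current token. Both are $(1+o(1))b$ in probability, so the current token wins with vanishing probability. By the Gumbel limit for Gaussian maxima, $b(M_1-M_0)$ converges to a standard logistic variable. Outside an event of vanishing probability, a heavy token wins exactly when $H/\alpha+b(M_1-M_0)>0$. This probability tends to $1/(1+e^{-H/\alpha})$ from every current token. ∎

### C.2 Heat is greedy-consistent

*Proof of Theorem 3(a).* Let $\tau=2r/(d-1)$, and let $d_u(z)$ be the geodesic distance from $z$ to $e_u$. We use two standard small-time estimates (Hsu, 2002, Chapter 5). Uniformly on the sphere, $\tau\log K_r^H(z\mid e_u)\to-d_u(z)^2/2$. Uniformly on compact sets avoiding $-e_u$,
$$K^H_r(z\mid e_u)=\tau^{-(d-1)/2}e^{-d_u(z)^2/(2\tau)}\big(\Theta(d_u(z))+o(1)\big),$$
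where $\Theta$ is positive and continuous.

**Two codewords.** Let $e_u,e_v$ be at distance $\theta_{uv}<\pi$. Define $\alpha_{uv}(h)=\Pr_u\big(K^H_r(Z\mid e_v)>e^hK^H_r(Z\mid e_u)\big)$. We claim that, uniformly for bounded $h$,
$$\alpha_{uv}(h)=(1+o(1))e^{-h/2}\alpha_{uv}(0),\qquad\tau\log\alpha_{uv}(0)\to-\theta_{uv}^2/8.\tag{5}$$

The event forces $d_v\le d_u+o(1)$. The midpoint of the two codewords is the unique minimizer of $d_u$ on $\{d_v\le d_u\}$. We may therefore restrict to a small fixed neighborhood of the midpoint, with an exponentially smaller error.

In this neighborhood, use the coordinate $s=(d_u^2-d_v^2)/2$ and the projection $y$ onto the bisecting great sphere. Then $d_u^2/2=W+s/2$, where $W=(d_u^2+d_v^2)/4$ is smooth and even in $s$. Substitute $s=\tau l$. For fixed $l$, the log-likelihood ratio tends to $l$, and the exponential factor of the density is
$$e^{-W(0,y)/\tau}\,e^{-l/2+O(\tau l^2)}.$$
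On the event, $l$ is bounded below. The error term is at most $|l|/4$ if the neighborhood is small enough. Dominated convergence in $l$, uniformly in $y$, produces the factor $\int_h^\infty e^{-l/2}dl=2e^{-h/2}$. The remaining integral over $y$ does not depend on $h$, and its exponential rate is $\min_yW(0,y)=\theta_{uv}^2/8$. This proves (5).

**Transition probabilities.** Let $P$ be the q-argmax kernel, and put $\mathrm{cost}(x,y)=\sum_\ell\theta^2_{x^\ell y^\ell}/8$. By (A1), a position can move from $u$ to $v$ only if its own likelihood ratio is at least $e^{-H}$. Independence of the noise and (5) give
$$P(x,y)\le\exp\big(-(\mathrm{cost}(x,y)-o(1))/\tau\big).\tag{6}$$

Let $\{x,y\}$ belong to a minimum spanning tree of the complete graph on $[V]^L$ with these costs. No third state has strictly smaller cost to both $x$ and $y$. Hence $x$ and $y$ differ at a single position $\ell$, say with tokens $u,v$. Moreover, every other codeword is farther than $\theta_{uv}/2$ from the midpoint. Otherwise the triangle inequality would put it at distance less than $\theta_{uv}$ from both $e_u$ and $e_v$. The event that both $v$ and a third token beat $u$ is therefore exponentially less likely than $\alpha_{uv}(0)$.

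With probability $1-o(1)$, independently of $Z^\ell$, all other positions stay in small neighborhoods of their codewords. They then keep their tokens, and $\log\tilde\omega_\ell=h_\ell(x)+o(1)$. The complementary event contributes $o(\alpha_{uv}(0))$ to $P(x,y)$. Thus (5) gives
$$P(x,y)=(1+o(1))\sqrt{\pi(y)/\pi(x)}\;\alpha_{uv}(0),\tag{7}$$
and $\alpha_{uv}(0)=\alpha_{vu}(0)$ by reflection.

**Stationary law.** By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), the stationary mass of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the product of their transition probabilities. By (6) and (7), only minimum spanning trees contribute at leading order. Moving the root of such a tree from $x$ to $x'$ reverses the path between them. By (7), this multiplies its weight by $(1+o(1))\pi(x')/\pi(x)$. The stationary law therefore converges to $\pi$. ∎

### C.3 Kernels with jumps

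*Proof of Theorem 3(b).* Take $L=1$ and two orthogonal codewords $e_0,e_1$, with noise densities $K_0,K_1$. Give token $0$ prior odds $e^h$, and let $P_{01},P_{10}$ be the transition probabilities. Define
$$B_r(h)=\int\min\{e^{h/2}K_0,\ e^{-h/2}K_1\}.$$
The function $\log B_r$ is $\frac12$-Lipschitz. For almost every $h$,
$$(\log B_r)'(h)=\frac12\cdot\frac{e^hP_{01}-P_{10}}{e^hP_{01}+P_{10}}.$$
Consistency requires $P_{10}/P_{01}\to e^h$ for every $h$. Along any sequence $r\to0$, dominated convergence would then give $B_r(h)/B_r(0)\to1$ for every $h$.

The lower bound on the density gives $B_r(0)\ge cr$. For an upper bound, use the first entry of the minimum on the ball of radius $\rho\le\frac12$ around $e_1$, and the second entry elsewhere. The density upper bound and Markov's inequality for the cosine give
$$B_r(h)\le Cr\big(e^{h/2}\rho^{d-1}+e^{-h/2}\rho^{-2}\big).$$
Taking $\rho=e^{-h/(d+1)}$ gives $B_r(h)/B_r(0)\le C\exp\big(-\frac{(d-3)h}{2(d+1)}\big)$. For large fixed $h$, this is below $\frac12$ for all small $r$, a contradiction. ∎

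*Proof of Theorem 3(c).* Without jumps, $S_r$ is a positive multiple of $r$, and (a) applies.

With jumps, we verify the hypotheses of (b). For some $s_0>0$ we have $\Pr(S_r\ge s_0)\ge cr$. Since $K_s^H\ge c$ for $s\ge s_0$, the lower bound follows. At distance at least $1$, $K^H_s\le C\min\{s,1\}$. Also $\mathbb E\min\{S_r,1\}\le2\,\mathbb E(1-e^{-S_r})\le Cr$. This gives the upper bound and the bound on the mean cosine $\mathbb Ee^{-S_r}$. ∎

The Poisson kernel $(1-e^{-2r})/\|z-e^{-r}e_u\|^d$ satisfies the hypotheses of (b) directly. The vMF mixtures of Miele and Bogunovic have mean cosine $e^{-r}$. They put weight $1-e^{-r}$ on a component of bounded concentration, and the rest on a component of concentration of order $1/r$. They therefore satisfy the hypotheses too.

### C.4 Memory and hard constraints

*Proof of Proposition 2.* Use time $t=a^2$ and the rescaled observation $Y_t=aZ$. Given token $v$, this is Brownian motion with drift $e_v$. A bridge step of length $s$ therefore adds $se_{\hat x}+\mathcal N(0,sI)$, where $\hat x$ is the selected token. The posterior log-odds follow the Euler scheme for
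$$dU_t=\operatorname{sign}(U_t)\,dt+\sqrt2\,dB_t,\qquad U_0=\Delta.$$
On a bounded interval, Girsanov's theorem bounds the KL divergence from this diffusion to the interpolated scheme by $\frac14\mathbb E\int|\operatorname{sign}U_t-\operatorname{sign}U_{\underline t}|^2dt$, where $\underline t$ is the preceding grid point. This tends to zero by dominated convergence.

The diffusion hits zero with probability $e^{-\Delta}$. After that time, its sign is symmetric. ∎

*Proof of Proposition 3.* A sufficient statistic is $Y=x+\mathcal N(0,I_6/(2a^2))$, and the posterior is proportional to $\pi(y)e^{-a^2\|Y-y\|^2}$. Put $w=000111$, and let $\bar x$ be the mean of the other three strings $x_1,x_2,x_3$. No two of the four strings have a $1$ in the same position. Hence q-argmax returns the string whose posterior exceeds $\frac12$ if there is one, and the zero string otherwise. We need three estimates.

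- **Leaving $w$.** Each $x_i$ is at distance $2$ from $w$, so the chain leaves $w$ with probability at most $e^{-(1-o(1))a^2}$.
- **From $x_i$ to $0$.** At a point within $O(a^{-2})$ of $\bar x$, the three strings $x_i$ have equal posterior and $w$ is negligible. On a ball of radius $ca^{-2}$ around this point, the output is $0$. Since $\|x_i-\bar x\|^2=\frac23$, we get $P(x_i,0)\ge e^{-(2/3+o(1))a^2}$.
- **From $0$ to $w$.** For $s>\frac3{10}$, the point $s(w-\bar x)$ is strictly closer to $w$ than to any $x_i$. Its squared norm is $\frac{10}3s^2$, so $P(0,w)\ge e^{-(3/10+o(1))a^2}$.

Each of $0,x_1,x_2,x_3$ is thus taken to $w$ in two steps with probability at least $e^{-(29/30+o(1))a^2}$. Balancing the stationary flows of the two-step chain shows that the mass outside $w$ is at most $e^{-(1/30-o(1))a^2}$. ∎

## D Technical estimates for one token

### D.1 The reflection identity

*Proof of Proposition 1.* The joint density of token $u$ and logits $w$ is
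$$\varrho_u(w)\propto e^{h_u}\exp\Big(-\frac{\|w-h-a^2e_u\|^2}{2a^2}\Big)\propto e^{w_u}\exp\Big(-\frac{\|w-h\|^2}{2a^2}\Big),$$
with constants independent of $u$. Let $w'$ be $w$ with coordinates $u$ and $v$ exchanged. Then $\|w'-h\|^2=\|w-h\|^2+2\Delta U$, so $\varrho_v(w')=\varrho_u(w)e^{-\Delta U/a^2}$. The exchange preserves Lebesgue measure and $|U|$, and $\sigma_u(w')=\sigma_v(w)$. Changing variables gives (1). ∎

### D.2 Revision rates and margins

*Proof of Lemma 1.* **Scales.** Put $\zeta=\bar\Phi^{-1}(p)>1$. We have $\bar\Phi(a/\sqrt2)\le p\le Ve^{-a^2/4}$, so $a\ge\zeta$. The mutual information of the channel is at most $a^2/2$, and Fano's inequality gives $(1-p)\log V\le\log2+a^2/2$. Hence, with absolute constants,
$$\zeta^2\asymp\log(1/p),\qquad a^2\asymp\log(V/p),\qquad\frac1{a\zeta}\asymp\delta(p).\tag{8}$$

**A shift inequality.** Let $0\le f\le1$ and $F(s)=\mathbb Ef(G+se_j)\in(0,1)$. Then $F'(s)=\mathbb E[G_jf(G+se_j)]$. Jensen's inequality under the law weighted by $f/F$ gives $e^{\theta F'/F}\le e^{\theta^2/2}/F$ for every $\theta$. Thus $|F'|/F\le\sqrt{2\log(1/F)}$, or equivalently,
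$$s\mapsto\sqrt{2\log(1/F(s))}\ \text{ is $1$-Lipschitz}.\tag{9}$$

**Part 1.** For $h=0$, the probability of keeping the token is $\mathbb E\sum_vq_v\sigma_v$, where $q$ is the posterior. For $T\le1$,
$$q_{\max}^2\le\sum_vq_v^2\le\sum_vq_v\sigma_v\le q_{\max}.$$
Since $\mathbb Eq_{\max}=1-p$, symmetry gives $p\le(V-1)P_0(u,v)\le2p$.

The function $\sigma_v$ is invariant under adding a constant to all logits, and is nonincreasing in every logit other than $w_v$. Therefore $P_{h'}(u,v)\le P_{h+2\|h-h'\|_\infty e_v}(u,v)$. By (9), the function $R(h)=\sqrt{2\log(1/P_h(u,v))}$ is $(2/a)$-Lipschitz in the supremum norm. By (8), $R(0)\le Ca$. It follows that $\log P_h(u,v)=-R(h)^2/2$ is $C$-Lipschitz on $\{\operatorname{osc}h\le H\}$. Both claims follow.

**Part 2.** The function $W=\max_{j\ne u}G_j-G_u$ is $\sqrt2$-Lipschitz in $G$, and $\Pr(W>a)=\bar\Phi(\zeta)$. Gaussian isoperimetry (Boucheron, Lugosi and Massart, 2013, Chapter 10) gives $\Pr(W>a+\sqrt2s)\le\bar\Phi(\zeta+s)$ for $s\ge0$. Hence $\mathbb E(W-a)_+\le\sqrt2p/\zeta$. By symmetry,
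$$O_0(u,v)\le\frac{a\,\mathbb E(W-a)_+}{V-1}\le\frac{Cap}{V\zeta}.$$

The integrand $\sigma_v(w)(w_v-w_u)_+$ has the same invariance and monotonicity as $\sigma_v$, so $O_h\le O_{He_v}$. Let $f(G)\le a|G_v-G_u|$ denote this integrand at $h=0$. A Gaussian change of measure gives $O_{He_v}\le\mathbb E[f(G)e^{HG_v/a}]$. Split at $G_v=Ba$ and apply Cauchy–Schwarz to the tail:
$$O_h(u,v)\le e^{BH}O_0(u,v)+Cae^{-B^2a^2/4}.$$
By (8), a large absolute constant $B$ makes $e^{-B^2a^2/4}\le p/(V\zeta)$. Thus $O_h(u,v)\le Cap/(V\zeta)\le Ca^2\delta(p)p/V$.

**Part 3.** Apply (1) with $\varphi=1$ and use $|1-e^{-s}|\le|s|(1+e^{-s})$. Applying (1) again with $\varphi(s)=s$ gives
$$|\omega_uP_h(u,v)-\omega_vP_h(v,u)|\le\frac H{a^2}\Big(\omega_u\mathbb E_u[\sigma_v|U|]+\omega_v\mathbb E_v[\sigma_u|U|]\Big).$$
On $\{U<0\}$ we have $\varrho_v=e^U\varrho_u$, and $\sigma_v\le e^U\sigma_u$ because $T\le1$. Thus $\varrho_u\sigma_v\le\varrho_v\sigma_u$ there. The reverse inequality holds on $\{U>0\}$. The bracket is therefore at most $2\omega_uO_h(u,v)+2\omega_vO_h(v,u)$. Part 2 and $\omega_u,\omega_v\le e^H/V$ give the claim.

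**Part 4.** If the top two scores are within $s$, one of them belongs to some $v\ne u$. Almost surely, that token wins under $h+se_v$ and loses under $h-se_v$. The probability is therefore at most
$$\sum_{v\ne u}\big(P_{h+se_v}(u,v)-P_{h-se_v}(u,v)\big).$$
Part 1, with $H$ replaced by $5H+1$, bounds this by $Cps$. ∎

### D.3 Heat to Gaussian

*Proof of Lemma 2.* Proposition 1 of Miele and Bogunovic (2026) shows that, at mean cosine $a/\sqrt d$ with $a$ fixed, the KL divergence from Heat to the vMF law with the same mean tends to zero. By their calibration of that law, its density is $\exp(\kappa_d\langle z,e_v\rangle-\psi_d)$, with $\kappa_d/\sqrt d\to a$ and $\psi_d\to a^2/2$. By Pinsker's inequality, the difference of the two densities tends to zero in $L^1$.

For uniform $Z$, the vector $(\sqrt d\langle Z,e_v\rangle)_v$ converges in law to $G$. Hence $(K_r^H(Z\mid e_v))_v$ converges in law to $(e^{aG_v-a^2/2})_v$. Each coordinate is nonnegative and has mean one both before and after the limit, so it is uniformly integrable. We may therefore reweight by coordinate $u$. This changes the law of $Z$ to $K^H_r(\cdot\mid e_u)$ and shifts the limiting vector $G$ by $ae_u$. Taking logarithms proves the lemma. ∎
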